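# The Size of Universal Markov Chains for Finite-State Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Bienvenu, Gimbert and Pulari showed that each fair irreducible Markov chain driven by a binary sequence gives an upper estimate of its finite-state dimension, and that the dimension is the infimum of these estimates. We ask how large one chain must be to replace all chains with $n$ states, on all sequences at once.

We prove a direct-sum lower bound: accuracy at different entropy levels requires separate memory. Consequently, no chain of polynomial size gives an estimate that tends to zero with the best $n$-state estimate, even allowing an error that vanishes as $n\to\infty$.

We also construct chains that nearly attain the bound, for fixed parameters and large $n$. Handling $L$ small, widely separated thresholds, each with a cubic gap, takes $n^r$ states, where $r\to L+1$ as the thresholds tend to zero. For approximation within a factor $1+\beta$ and an additive error $\alpha$, where $0<16\alpha\le\beta\le1$, the optimal exponent lies between $\Lambda/(20\beta)$ and $O(\Lambda\log^2\Lambda/\beta)$, with $\Lambda=\lceil\log(\beta/\alpha)\rceil$.

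## 1 Introduction

Finite-state dimension, due to Dai, Lathrop, Lutz and Mayordomo [4], measures how many bits per symbol of an infinite sequence remain unpredictable to finite automata. It equals one exactly for the normal sequences [3]. Schnorr and Stimm [13] characterized normality by letting the sequence drive finite Markov chains with fair transitions. Bienvenu, Gimbert and Pulari [2] made this test quantitative. Each irreducible chain $M$ gives an estimate

$$\dim_M(X)=1-\sup_{\mu\in\mathcal W_M(X)}D_{\mathrm{KL}}\big(\mu(E\mid Q)\,\|\,\pi_M(E\mid Q)\big),$$

and $\dim_{\mathrm{FS}}(X)$ is the infimum of these estimates.

We study how far the quantifier over chains can be reduced. Let $\dim_n(X)$ be the best estimate given by a chain with at most $n$ states. The best chain depends on $X$. We look for a *universal* chain $U$, depending on $n$ but not on $X$, whose estimate is never much worse than $\dim_n(X)$.

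The Markov-chain formulation matters here. A gambler that pays at most half a bit per symbol on every sequence of period $n$ needs $2^{n/2}$ states, since each of the $2^n$ periods must have probability at least $2^{-n/2}$ from some state. A chain stores no bets, and can be much smaller. The de Bruijn chain $U$ that remembers the last $k$ symbols satisfies

$$\dim_U(X)\le\dim_n(X)+\frac{\log n}{k+1},$$

by an argument of Feder, Merhav and Gutman [5] (see also [12, Appendix B]). So $n^{1/\alpha}$ states give additive error $\alpha$. One might hope that polynomial size also gives a constant-factor approximation, or at least some bound on $\dim_U(X)$ that vanishes with $\dim_n(X)$.

Our first main result rules this out. Let $F(h)$ be the worst estimate of $U$ on sequences for which some $n$-state chain has conditional entropy asymptotically at most $h$. For any fixed non-overlapping intervals $[h_i,g_i]\subseteq(0,1]$, every chain with at most $n^r$ states satisfies

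$$\sum_i\frac{g_i-F(h_i)}{g_i-h_i}\le r+o(1)$$

(Theorem 2). Each interval that $U$ resolves therefore costs a factor $n$ in size, however generous the ratio $g_i/h_i$. In particular, a guarantee $\dim_U\le\omega(\dim_n)+o(1)$, with $\omega$ nondecreasing and tending to zero at zero, forces superpolynomial size (Theorem 3).

Our second main result shows that this inequality is close to optimal. Take $L$ fixed, small, widely separated thresholds $\theta_i$, and require that $\dim_n(X)\le\theta_i^3$ imply $\dim_U(X)\le\theta_i$. The optimal exponent tends to exactly $L+1$ as the thresholds tend to zero (Theorem 4). For the guarantee

$$\dim_U(X)\le(1+\beta)\dim_n(X)+\alpha,\qquad 0<16\alpha\le\beta\le1,$$

we determine the exponent to be $\beta^{-1}\log(\beta/\alpha)$, up to a factor $O((\log\log(\beta/\alpha))^2)$ that we leave open (Theorem 5). For fixed $\beta$, this is exponentially smaller than the exponent $1/\alpha$ given by the de Bruijn bound.

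The closest earlier lower bound that we know is due to Sharan, Kakade, Liang and Valiant [14, Proposition 3]. They show that predicting an $n$-state hidden Markov source with excess loss $\alpha$ may require a window of length $\Omega(\log n/\alpha)$. That result concerns predictors that see only the latest symbols, whereas ours applies to arbitrary transition structures. Meron and Feder [9] bound the redundancy of finite-state predictors whose predictions are fixed in advance.

Several of our tools are standard. The lower bound uses random time-varying convolutional codes [15], a variant of the leftover hash lemma [8], the chain-rule approach to direct sums [1], and the Poisson equation from average-reward decision processes [11]. The upper bounds use Newman's method of shortening a list of random seeds [10], a restarting predictor in the style of Herbster and Warmuth [7], and budgets arranged as in Fenwick's tree [6].

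## 2 Preliminaries

Logarithms are in base two. We write $H$ for entropy, $I$ for mutual information and $H_2$ for the binary entropy function. Recall that $H_2(x)\ge2\min(x,1-x)$. Throughout, $m=\lceil\log n\rceil$. All other parameters in the theorems are fixed before $n$ tends to infinity.

### 2.1 Markov Chains

As in [2], a *chain* is a finite automaton $M=(Q,q_0,\delta)$ over $\{0,1\}$ whose transitions each have probability $1/2$. It is *irreducible* if it has a unique ergodic set. The chains that we construct are strongly connected once unreachable states are deleted. Our lower bounds need no irreducibility assumption on $U$.

Let $q_0,q_1,\dots$ be the run of $M$ on $X=x_0x_1\cdots$. Let $H_M(X,\ell)$ be the conditional entropy of $x_j$ given $q_j$ when $j$ is uniform in $[0,\ell)$. By uniform continuity, changing $\ell$ by a bounded amount changes this quantity by $o(1)$ as $\ell\to\infty$. We use two standard facts.

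**Lemma 1.**

(a) *For any bets $P(b\mid q)$, we have $\ell H_M(X,\ell)\le\sum_{j<\ell}-\log P(x_j\mid q_j)$. Equality holds for the empirical conditional frequencies.*

(b) *Let $G_1,G_2,\dots$ be disjoint subsets of $[0,\ell)$, and let $H_i$ be the conditional entropy of $x_j$ given $q_j$ for $j$ uniform in $G_i$. Then $\ell H_M(X,\ell)\ge\sum_i|G_i|H_i$.*

*Proof.* Part (a) is the nonnegativity of relative entropy. For (b), condition further on the set containing $j$. ∎

### 2.2 Dimension with a Bounded Number of States

**Definition 1 (Estimates).** Put

$$\dim_M(X)=\liminf_{\ell\to\infty} H_M(X,\ell),\qquad \operatorname{Dim}_M(X)=\limsup_{\ell\to\infty} H_M(X,\ell).$$

Let $\dim_n(X)$ and $\operatorname{Dim}_n(X)$ be the respective minima over irreducible chains with at most $n$ states.

The divergence from fair transitions is one minus the conditional entropy. So this agrees with the formula in the introduction, in which $\mathcal W_M(X)$ is the set of limiting empirical distributions of states and transitions, and $\pi_M$ is the stationary one.

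**Theorem 1 ([2]).** *For every $X$, the quantities $\dim_n(X)$ and $\operatorname{Dim}_n(X)$ decrease to the finite-state dimension and the finite-state strong dimension of $X$, respectively.*

Our proofs do not depend on this theorem.

**Definition 2 (Worst-case estimate).** For a chain $U$, let

$$F_{U,n}(h)=\sup\{\dim_U(X):\operatorname{Dim}_n(X)\le h\}.$$

For nondecreasing $\omega$, each of the guarantees $\dim_U\le\omega(\dim_n)$ and $\operatorname{Dim}_U\le\omega(\operatorname{Dim}_n)$ implies $F_{U,n}\le\omega$. Lower bounds on $F_{U,n}$ thus apply to both dimensions.

## 3 A Direct-Sum Lower Bound for Markov Chains

We hide a convolutional code in some of the positions of a sequence. A chain that knows the code can predict it with about $\log n$ bits of memory. We first show that an observer with fewer bits of information about those positions cannot.

Let $p>k$. For $k\le j<p$, let $c_j\in\mathbb F_2^p$ have a one in coordinate $j$, independent uniform bits in coordinates $j-k,\dots,j-1$, and zeros elsewhere. Coordinates are numbered from zero. Let $A$ be the matrix with these rows. The rows are linearly independent, so each coset $\{y:Ay=d\}$ has $2^k$ elements. Write $\bar f(A,d)$ for the average of a function $f$ over this coset.

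**Lemma 2.** *If $f:\mathbb F_2^p\to\mathbb R$ has mean zero and $d$ is uniform, then*

$$\mathbb E_{A,d}\,\bar f(A,d)^2\le p\,2^{-k}\,\mathbb E f^2.$$

*Proof.* Expand $f$ in characters. Parseval's identity gives $\mathbb E_d\bar f(A,d)^2=\sum_v\hat f(v)^2$, where $v$ ranges over the row space of $A$. It suffices to show that a fixed $v\ne0$ lies in the row space with probability at most $p2^{-k}$.

Suppose that $v=\sum_{l\in S}c_l$ and $\min S=j$. Reading coordinates $p-1,\dots,j+1$ in turn determines $S\setminus\{j\}$ from $v$ and the rows $c_l$ with $l>j$. So $c_j$ must equal a vector determined by $v$ and those rows. This has probability at most $2^{-k}$. Sum over $j$. ∎

**Lemma 3.** *Let $y\in\mathbb F_2^p$ and $W$ be finitely valued random variables, jointly independent of $A$. Suppose that $y_j$ is uniform and independent of $(W,(y_l)_{l\ne j})$. Then for every $\kappa>0$,*

$$H(y_j\mid W,A,Ay)\ge1-\frac{p-H(y\mid W)+1}{\kappa}-\sqrt{p\,2^{\kappa-k}}.$$

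*Proof.* Let $\varphi_w(y)=2^p\Pr[y\mid W=w]$. This density is unchanged by flipping $y_j$. The variable $\log\varphi_W(y)$ has mean $p-H(y\mid W)$. Its negative part has mean at most one, because $x\log(1/x)\le1$. Hence

$$\Pr[\varphi_W(y)>2^\kappa]\le\frac{p-H(y\mid W)+1}{\kappa}.$$

Put $\psi_w=\varphi_w\mathbf 1[\varphi_w\le2^\kappa]$ and $\psi_{w,b}=\psi_w\mathbf 1[y_j=b]$. Then

$$\Pr[y_j=b,\ Ay=d\mid W=w,A]\ge2^{k-p}\,\bar\psi_{w,b}(A,d).$$

Using $H_2(x)\ge2\min(x,1-x)$ and taking $d$ uniform, we get

$$H(y_j\mid W,A,Ay)\ge\mathbb E_{W,A,d}\big[\bar\psi_W-|\bar\psi_{W,0}-\bar\psi_{W,1}|\big].$$

The first term has mean $\Pr[\varphi_W(y)\le2^\kappa]$. Under the uniform measure, $\psi_{w,0}-\psi_{w,1}$ has mean zero and mean square at most $2^\kappa$. Lemma 2 and the Cauchy–Schwarz inequality bound the second term. ∎

We now state the main lower bound. Its second part gains a further factor of almost $n$ when all the intervals are near zero.

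**Theorem 2.** *Fix $0<h_1<g_1\le h_2<g_2\le\dots\le h_L<g_L\le1$ and $r,\varepsilon>0$. For all sufficiently large $n$, every chain $U$ with at most $n^r$ states satisfies*

$$\sum_{i=1}^L\frac{g_i-F_{U,n}(h_i)}{g_i-h_i}\le r+\varepsilon.$$

*If $g_L<1$, the sum is also at most $\max\{0,\frac r{1-g_L}-1\}+\varepsilon$.*

On uniformly random input, the chain rule divides the memory of $U$ among the intervals. The difficulty is that our sequences are far from uniform, so $U$ might detect which interval is under attack and reallocate its memory. A potential function will prevent it from profiting in this way.

*Proof.* Put $\rho=r$ for the first assertion, and $\rho=\max\{0,\frac r{1-g_L}-1\}+\varepsilon/2$ for the second. Fix a large integer $D$. For $x\in(0,1]$ write $x'=(\lceil xD\rceil-1)/D$, so that $x-1/D\le x'<x$. Set

$$t=Dm^2,\qquad e=\lceil4\log m\rceil,\qquad k=m-\lceil8\log m\rceil.$$

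Asymptotic notation refers to $n\to\infty$ and is uniform in $U$. We will find numbers $f_i\in[0,g_i']$ such that

$$\sum_i\frac{g_i'-f_i}{g_i'-h_i'}\le\rho+o(1)\tag{1}$$

and

$$F_{U,n}(h_i)\ge f_i-o(1)\quad\text{for each }i.\tag{2}$$

Removing the primes costs $O(1/D)$, so these imply the theorem when $D$ is large enough.

Let $\delta$ be the transition function of $U$. Call a state *wide* if words of length at most $e+t$ lead from it to more than $n^\rho$ states, and *narrow* otherwise. Our sequences consist of *rounds*. A round that starts at a narrow state has the form $vx0$, with a *header* $v\in\{0,1\}^e$ and a *body* $x\in\{0,1\}^t$.

*(Rounds at wide states.)* Wide states exist only if $\rho<r$, so this step concerns only the second assertion.

Sample $\lceil rm\,n^{r-\rho}\rceil$ states independently and uniformly. The probability that a given wide state reaches none of them within $e+t$ steps is at most $\exp(-rm)<n^{-r}$. Fix a sample that works for every wide state. Let $C$ consist of the states $\delta(c,0^j)$ with $c$ in the sample and $j\le e+t$. Then $|C|=O(m^3n^{r-\rho})$, and every wide state reaches $C$ by a word of length exactly $e+t$.

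Put $\sigma=rg_L/(1-g_L)$. Then

$$\frac{\sigma}{r+\sigma}=g_L,\qquad r-\rho+\sigma\le1-\varepsilon/2.$$

Let $a=\lceil\sigma m\rceil$ and $a^*=a+\lceil rm\rceil$. Give the states $c\in C$ distinct names $\langle c\rangle\in\{0,1\}^m$.

For $c\in C$, start from $s^0=\delta(c,1\langle c\rangle)$. Given $s^j$, the pigeonhole principle provides $2^a$ distinct words $w^j_1,\dots,w^j_{2^a}$ of length $a^*$ that all lead from $s^j$ to one state $s^{j+1}$. The *tails* of $c$ are the words

$$1\,\langle c\rangle\,w^0_l\,w^1_l\cdots w^{m^2-1}_l\qquad(1\le l\le2^a).$$

All tails, over all $c$, have the same length $\Theta(m^3)$, and any two differ within their first $1+m+a^*$ symbols. Their prefix tree has $O(m^6n^{1-\varepsilon/2})=o(n)$ nodes.

A round at a wide state consists of a fixed word of length $e+t$ leading to some $c\in C$, followed by a tail of $c$. Its final state does not depend on the tail.

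Suppose the tail is chosen uniformly. Within each of its $m^2$ segments, the state of $U$ is a function of the earlier bits of that segment. So the conditional entropies of the bits given the states add up to at least $a$ per segment. Averaged over the round, this is at least $g_L-o(1)$ per symbol.

*(Keys.)* Define a Markov chain $\Pi$ on the states of $U$. From a narrow state it follows a round with uniform header and body. From a wide state it follows the round just described. Fix a closed communicating class of $\Pi$ reachable from the initial state, and let $\pi$ be its stationary distribution. Neither depends on $i$.

Give position $j\in[0,t)$ of a body the label $(j\bmod D)/D$. For the $i$th interval, call the position

- *free* if its label is below $h_i'$;
- *coded* if its label lies in $[h_i',g_i')$;
- *frozen* otherwise.

Write $y^i$ and $z^i$ for the coded and frozen parts of a body $x$. An *$i$-key* is a set

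$$K=\{x:z^i=z,\ Ay^i=d\},$$

where $A$ is as above with $p=(g_i'-h_i')t$. A random key has independent $A,z,d$, with $z$ and $d$ uniform. Choosing a random key and then a uniform $x\in K$ is the same as choosing a uniform $x$ and an independent $A$, and then computing $z$ and $d$.

For a narrow state $s$, let $s_j=\delta(s,vx_0\cdots x_{j-1})$, and define

$$R(s,v,K)=\frac1t\sum_{j<t}H(x_j\mid s_j),\qquad x\text{ uniform in }K.$$

Let $f_i=\mathbb E\,R(s,v,K)$, where $s$ has law $\pi$ conditioned on being narrow, $v$ is uniform, and $K$ is a random $i$-key. Frozen positions contribute zero, so $f_i\le g_i'$. If the class has no narrow state, put $f_i=g_i'$, in which case (1) is trivial.

*(Dividing the memory.)* In the experiment defining $f_i$, the body $x$ is uniform and independent of $(s,v)$. Put

$$I_i(j)=I(s_j;y^i\mid s,v,z^i).$$

The part $z^i$ includes both $y^{i+1}$ and $z^{i+1}$. Since $s$ is narrow, the chain rule gives

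$$\sum_iI_i(j)\le H(s_j\mid s)\le\rho m.$$

Let $\bar I_i$ be the average of $I_i(j)$ over the multiples $j$ of $D$ in $[0,t)$. Then $\sum_i\bar I_i\le\rho m$.

The state $s_j$ is determined by $s_{D\lfloor j/D\rfloor}$ and fewer than $D$ further bits. Hence $I_i(j)\le I_i(D\lfloor j/D\rfloor)+D$. The average of $I_i(j)$ over coded positions is therefore at most $\bar I_i+D$.

Now

$$f_i=\frac1t\sum_{j<t}H(x_j\mid s_j,s,v,z^i,A,Ay^i).$$

Each free position contributes one to the sum. At a coded position, apply Lemma 3 with $W=(s_j,s,v,z^i)$ and $\kappa=k-4\log m=(1-o(1))m$. Its independence hypothesis holds because $s_j$ depends only on $s$, $v$ and the bits before $x_j$. Also $p-H(y^i\mid W)=I_i(j)$. We obtain

$$f_i\ge h_i'+(g_i'-h_i')(1-\bar I_i/m)-o(1).$$

Rearranging and summing over $i$ proves (1).

*(Choosing a table of keys.)* Fix $i$ and write $f=f_i$. Consider the function on our class that equals $\mathbb E_{v,K}R(s,v,K)-f$ at narrow states and zero at wide states. It has $\pi$-mean zero.

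On the class, the kernel of $\mathrm{Id}-\Pi$ consists of the constants, so its image consists of all functions of $\pi$-mean zero. Our function therefore equals $\Phi-\Pi\Phi$ for some *potential* $\Phi$. A round at a wide state leaves $\Phi$ unchanged. At a narrow state $s$, the quantity

$$V(s,v,K)=R(s,v,K)-f+\mathbb E_{x\in K}\Phi(\delta(s,vx0))-\Phi(s)$$

has mean zero over $v$ and $K$.

Call a narrow state *steep* if some round from it increases $\Phi$ by at least $m$, and *flat* otherwise. At a flat state $V\le m+1$, so

$$\Pr_{v,K}[V(s,v,K)\ge-1/m]\ge\frac1{m(m+2)}.$$

Choose an independent random key $K_v$ for each header $v$. For a given flat state $s$, the probability that $V(s,v,K_v)<-1/m$ for every $v$ is at most

$$\exp\Big(-\frac{2^e}{m(m+2)}\Big)<n^{-r}.$$

So we can fix the keys in such a way that every flat state $s$ has a header $v(s)$ with $V(s,v(s),K_{v(s)})\ge-1/m$. Put $R_s=R(s,v(s),K_{v(s)})$.

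*(The sequence.)* The sequence $X$ starts with finitely many rounds that take $U$ into our class. After that, each state has a list of rounds, which it uses in rotation:

- a flat state $s$ uses all words $v(s)x0$ with $x\in K_{v(s)}$;
- a steep state uses one round that increases $\Phi$ by at least $m$;
- a wide state uses its $2^a$ rounds.

After any number of rounds, let $T_s$ count those begun at $s$. Let $T_{\rm flat}$ and $T_{\rm steep}$ be the totals for flat and steep states. The increments of $\Phi$ telescope, and all but boundedly many rounds belong to complete rotations. Hence

$$\sum_{s\text{ flat}}T_s\,(R_s-f+1/m)\ge m\,T_{\rm steep}-C_0,\tag{3}$$

where $C_0$ does not depend on the number of rounds.

Since $R_s\le1$, inequality (3) shows that steep rounds occupy an asymptotic fraction at most $2/m$ of the positions. It also gives

$$\sum_{s\text{ flat}}T_sR_s\ge(f-1/m)T_{\rm flat}-C_0.$$

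Apply Lemma 1(b), grouping the positions in complete rotations by the initial state of their round and their offset within it. Flat rounds contribute at least $f-o(1)$ per symbol on average. Wide rounds contribute at least $g_L-o(1)\ge f-o(1)$ per symbol. Thus $\dim_U(X)\ge f-o(1)$.

*(The small chain.)* We construct $M$ as follows. In each round it stores the header $v$ and counts the positions of the body. Before the $j$th coded bit, it stores the partial inner products of the coded bits already read with the rows $c_l$, $j\le l<j+k$, of the matrix of $K_v$. Later rows vanish on those bits, so this information can be updated.

If the body belongs to $K_v$, the state of $M$ determines every frozen bit and every coded bit after the first $k$. We call the values so computed its *guesses*.

After the body, $M$ restarts on reading $0$. On reading $1$, it follows the prefix tree of the tails, and restarts on reaching a leaf or leaving the tree. Beyond depth $1+m+a^*$ it guesses the unique continuation. The chain is strongly connected and has $O(2^et2^k)+o(n)\le n$ states.

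Along $X$, positions without a guess have upper density at most $h_i'+o(1)$. Apart from the initial rounds, wrong guesses occur only in the first $e+t$ positions of steep and wide rounds. These have upper density $O(1/m)$. In Lemma 1(a), bet $1-1/m$ on each guess and $1/2$ elsewhere. This gives

$$\operatorname{Dim}_M(X)\le h_i'+o(1)\le h_i.$$

This proves (2), and the theorem. ∎

As a first application, polynomial size allows no guarantee that vanishes at zero.

**Theorem 3.** *Let $\omega$ be nondecreasing with $\lim_{h\downarrow0}\omega(h)=0$, and let $\varepsilon_n\to0$. Suppose that $U_n$ has $N_n$ states and satisfies*

$$\dim_{U_n}(X)\le\omega(\dim_n(X))+\varepsilon_n\quad\text{for every }X.$$

*Then $\log N_n/\log n\to\infty$. The same holds with $\operatorname{Dim}$ in place of $\dim$.*

*Proof.* Given $L\ge3$, choose $L$ intervals as in Theorem 2, from the top down, with $\omega(h_i)\le g_i/4$. For large $n$ we have $F_{U_n,n}(h_i)\le g_i/2$, so the sum in Theorem 2 is at least $L/2$. Hence $N_n>n^{L/2-1}$ for all large $n$. ∎

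Nothing more than superpolynomial growth can be forced here. If $\log N_n/\log n\to\infty$, de Bruijn chains with at most $N_n$ states already give $\dim_n(X)+o(1)$.

## 4 Tightness of the Lower Bound

Our universal chains store hashes of blocks of several lengths. Given vectors $\xi_0,\xi_1,\ldots\in\mathbb F_2^\nu$, the *hash* of a word $u$ is $\sum_ju_j\xi_j$. A chain with a position counter can maintain it in a register of $\nu$ bits.

Let $\mathcal G$ be a prefix-closed set with at most $G$ words of each length. A word $x$ has a *collision at $j$* if some $u\in\mathcal G$ of length $j+1$ has the same hash as $x_0\cdots x_j$ and satisfies $u_j\ne x_j$. Given the earlier vectors, each such $u$ forces one value of $\xi_j$. For independent uniform vectors, therefore,

$$\Pr[x\text{ has a collision at }j\mid\xi_0,\dots,\xi_{j-1}]\le G\,2^{-\nu}.\tag{4}$$

A *seed* is a choice of all the vectors used in a construction. Our chains cut the input into *frames* of equal length, and use the seeds of a fixed list in rotation, one per frame.

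**Lemma 4.** *Fix $\gamma>0$. Suppose there are at most $n^{4n}$ tests, and a random seed is bad for each test with probability at most $\gamma$. For large $n$, there is a list of $T=nm^2$ seeds of which at most $2\gamma T$ are bad for any one test.*

*Proof.* Choose the seeds independently. By Hoeffding's inequality, the failure probability is at most $n^{4n}\exp(-2\gamma^2T)<1$. ∎

### 4.1 Separated Thresholds

**Theorem 4.** *There is an absolute constant $\theta_0>0$ with the following property. Fix $0<\theta_1<\dots<\theta_L=\theta\le\theta_0$ with $\theta_i\le\theta_{i+1}^6$ for $i<L$. Let $N(n)$ be the least size of an irreducible chain $U$ such that*

$$\dim_n(X)\le\theta_i^3\ \Longrightarrow\ \dim_U(X)\le\theta_i\qquad\text{for all }X\text{ and }i.$$

*Then, for all sufficiently large $n$,*

$$n^{(L+1)(1-\theta^{1/3})}\le N(n)\le n^{(L+1)(1+\theta^{1/3})}.$$

*The same holds with $\operatorname{Dim}$ in place of $\dim$.*

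*Proof.* *(Lower bound.)* Apply Theorem 2 with $h_i=\theta_i^3$ and $g_i=\sqrt{\theta_i}$. The guarantee makes the sum at least $L(1-\sqrt\theta)$. Let $r=(L+1)(1-\theta^{1/3})$. For small $\theta$ we have $1-\theta^{1/3}\le(1-\sqrt\theta)^2$, so

$$\max\Big\{0,\frac r{1-\sqrt\theta}-1\Big\}\le L(1-\sqrt\theta)-\sqrt\theta.$$

The second assertion of Theorem 2, with $\varepsilon<\sqrt\theta$, shows that $n^r$ states do not suffice.

*(Upper bound.)* Let $k_i$ be the power of two in $[20m/\theta_i,40m/\theta_i)$. Put

$$G_i=n^{1+\theta_i^{1/3}/2},\qquad \nu_i=\lceil\log(G_ik_i)\rceil\le2m.$$

Frames have length $k_1$, which is a multiple of every $k_i$. A seed supplies $k_i$ vectors in $\mathbb F_2^{\nu_i}$ for each $i$.

The chain $U$ stores the position modulo $Tk_1$. For each $i$, it also stores the hash of the part read so far of the current aligned block of length $k_i$. It returns to its initial state every $Tk_1$ steps, so it is irreducible. Its size is at most

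$$Tk_1\prod_i2^{\nu_i}\le n^{(L+1)(1+\theta^{1/3})}.$$

We now choose the seeds. A test consists of an index $i$, a transition function on $n$ states, and a guessed bit for each state. There are $L(2n^2)^n\le n^{4n}$ tests.

For a test, let $\mathcal G$ contain the words of length at most $k_i$ on which, from some starting state, at most $\theta_i^{3/2}k_i$ guesses are wrong. A word of given length is determined by the starting state and the positions of the errors. If $\theta_0$ is small, the number of such words of each length is thus at most

$$n\,2^{k_iH_2(\theta_i^{3/2})}\le G_i.$$

Call a seed bad if some word of $\mathcal G$ of length $k_i$ has at least $m$ collisions. By (4), this has probability at most

$$G_i\binom{k_i}{m}k_i^{-m}\le G_i/m!=o(1).$$

Apply Lemma 4 with $\gamma=\theta_1^{3/2}$.

Fix a good seed, and let $x$ have any distribution on the words of $\mathcal G$ of length $k_i$. Let $z_j$ be the hash of its first $j$ bits. The pairs $(z_j,x_j)$ and $(z_{j+1},x_j)$ determine each other, so

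$$H(x_j\mid z_j)=H(z_{j+1})-H(z_j)+H(x_j\mid z_{j+1}).$$

The last term is at most the probability of a collision at $j$, since otherwise $z_{j+1}$ determines $x_j$. Summing gives

$$\sum_{j<k_i}H(x_j\mid z_j)\le\nu_i+m\le\tfrac3{20}\theta_ik_i.\tag{5}$$

Suppose that $M$ has at most $n$ states, that $Tk_1$ divides $\ell$, and that $H_M(X,\ell)\le2\theta_i^3$. Guessing the more frequent bit in each state of $M$ makes at most $\theta_i^3\ell$ errors. For the resulting test, at most a fraction $\theta_i^{3/2}$ of the blocks of length $k_i$ lie outside $\mathcal G$.

Call a block exceptional if it lies outside $\mathcal G$ or its seed is bad. The fraction of exceptional blocks is at most $3\theta_i^{3/2}$. Condition on whether the current block is exceptional, and use (5) for each seed on the other blocks. This gives

$$H_U(X,\ell)\le H_2(3\theta_i^{3/2})+3\theta_i^{3/2}+\tfrac3{20}\theta_i\le\theta_i$$

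when $\theta_0$ is small. Taking lower or upper limits proves the two versions. ∎

### 4.2 Approximation Within a Constant Factor

**Theorem 5.** *There is an absolute constant $C$ with the following property. Fix $0<16\alpha\le\beta\le1$, and put $\Lambda=\lceil\log(\beta/\alpha)\rceil$. Let $N(n)$ be the least size of an irreducible chain $U$ such that*

$$\dim_U(X)\le(1+\beta)\dim_n(X)+\alpha\qquad\text{for all }X.$$

*Then, for all sufficiently large $n$,*

$$n^{\Lambda/(20\beta)}\le N(n)\le n^{C\Lambda\log^2\Lambda/\beta}.$$

*The same holds with $\operatorname{Dim}$ in place of $\dim$.*

The upper bound needs a new argument, because conditioning on whether a block is exceptional now costs too much. We must predict from the registers alone, even when the input has steered them to misleading values.

*Proof.* *(Lower bound.)* Put $h_1=\alpha/\beta$ and $g_i=h_{i+1}=h_i+2(\alpha+\beta h_i)$. The guarantee makes each term in Theorem 2 at least $1/2$.

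We have $\alpha+\beta g_L=2\alpha(1+2\beta)^L$. Hence $g_L\le1$ for

$$L=\Big\lfloor\frac{\ln(\beta/(2\alpha))}{2\beta}\Big\rfloor.$$

Since $\beta/\alpha\ge16$, the expression inside the floor is at least one, and

$$L\ge\frac{3\ln2}{16\beta}\log\frac\beta\alpha\ge\frac{3\ln2}{20\beta}\Lambda>\frac{\Lambda}{10\beta}.$$

Theorem 2 therefore excludes $r=\Lambda/(20\beta)$.

*(The chain.)* Put

$$J=\lfloor\log\Lambda\rfloor+1,\qquad B=\lceil16Jm/\beta\rceil,\qquad k=2^\Lambda B.$$

Frames have length $k$. For $0\le i\le\Lambda$, a *block of level $i$* is an aligned interval of length $2^iB$. The blocks of a frame form a binary tree.

For $i\ge1$, let the *budget* $B_i$ be $B$ times the largest power of two dividing $i$. Then $\sum_iB_i\le\Lambda JB$. Put $\nu_i=2B_i+3m$. A seed supplies an independent vector in $\mathbb F_2^{\nu_i}$ for each level $i\ge1$ and each position of the frame.

The chain $U$ stores the position modulo $Tk$ and the bits read so far in the current block of level zero. For each $i\ge1$, it stores the hash of the bits read so far in the current block of level $i$. It is irreducible as before, and its size is at most

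$$Tk\,2^B\prod_i2^{\nu_i}\le n^{C\Lambda\log^2\Lambda/\beta}.$$

*(The seeds.)* A test is now a transition function on $n$ states together with bets $P(0\mid q)\in\{1/n,\dots,(n-1)/n\}$. There are at most $n^{3n}$ tests.

Write $P_q(u)$ for the product of the bets along $u$, starting from $q$. Let $\mathcal G_i$ contain the words $u$ with $P_q(u)\ge2^{-B_i}$ for some $q$. This set is prefix-closed and has at most $n2^{B_i}$ words of each length.

For $x\in\{0,1\}^k$, let $\operatorname{col}(x)$ count the collisions in all its blocks of positive level, using $\mathcal G_i$ at level $i$. Call a seed good if

1. in each block of level $i\ge1$, distinct words of $\mathcal G_i$ of equal length, at most that of the block, have distinct hashes;
2. $B\operatorname{col}(x)\le-\log P_q(x)+2m$ for all $x\in\{0,1\}^k$ and all $q$.

The first condition fails with probability at most $\sum_ik(n2^{B_i})^22^{-\nu_i}=o(1)$.

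For the second, reveal the vectors level by level, in order of position. By (4), each collision has conditional probability at most $2^{-B}n^{-2}$. Hence $\mathbb E\,2^{B\operatorname{col}(x)}\le(1+n^{-2})^{\Lambda k}\le2$, and

$$\mathbb E\sum_{q,x}P_q(x)\,2^{B\operatorname{col}(x)}\le2n.$$

With probability at least $1-2/n$, the sum is at most $n^2$, which implies the second condition. Apply Lemma 4 with $\gamma=\alpha/8$.

*(The bets.)* Fix $X$, a chain $M$ with at most $n$ states, and a multiple $\ell$ of $Tk$. Add unreachable states if necessary, so that $M$ has exactly $n$.

Round each empirical probability $p$ of the bit $0$ to $(\lfloor(n-2)p\rfloor+1)/n$. Both bets retain at least a fraction $1-2/n$ of their value. This gives a test. Define the *cost* of position $j$ to be $-\log P(x_j\mid q_j)$. The total cost is at most $\ell H_M(X,\ell)+O(\ell/n)$.

Let $\mu$ be the measure obtained by generating bits with this test from a uniform initial state, with one change: before each bit, with probability $1/k$, the state is replaced by a uniformly random state. For all $q$, $u$ and $v$ with $|v|\le k$,

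$$\frac{\mu(uv)}{\mu(u)}\ge\frac{(1-1/k)^{k-1}}{kn}P_q(v)\ge2^{-2m}P_q(v).\tag{6}$$

In a frame with a bad seed, bet $1/2$. Now suppose the seed is good. Call the current block of level $i\ge1$ *readable* at a position if its register equals the hash of a word of $\mathcal G_i$ of the appropriate length. That word is unique, and we call it the *decoded word*. It need not be the word actually read. The block of level zero is always readable, with its true contents as the decoded word.

If $u$ is the decoded word at the highest readable level, bet $\mu(ub)/\mu(u)$ on the bit $b$. These bets depend only on the state of $U$.

*(Counting heavy blocks.)* Fix a frame with a good seed, contents $x$ and cost $c$. Call a block of level $i\ge1$ *heavy* if its cost exceeds $B_i$. Any other block is readable throughout, and its decoded word is the true one.

Let $\mathcal T$ be the tree, possibly empty, of heavy blocks all of whose ancestors are heavy. We claim that

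$$|\mathcal T|\le2Jc/B.\tag{7}$$

Define the height of a node of $\mathcal T$ as the number of nodes on a longest downward path from it. Join each non-leaf to one child of greatest height. This partitions $\mathcal T$ into paths, and along each path the heights are $1,2,\dots$ from the bottom.

Fix $0\le a<J$, and consider the paths whose number of nodes lies in $[2^a,2^{a+1})$. Among the lowest $2^a$ nodes of each such path, mark the one whose level is divisible by $2^a$. Its cost exceeds $2^aB$.

The marked blocks are disjoint. Indeed, if one lay below another, its whole path would lie strictly below the other, whose height would then exceed $2^a$. So there are at most $c/(2^aB)$ such paths, with at most $2c/B$ nodes in total. Every path has at most $\Lambda<2^J$ nodes, so summing over $a$ proves (7).

*(The loss.)* Suppose that positions $j$ and $j+1$ lie in one block, which has no collision at $j$ and is readable at $j+1$. Its decoded word at $j+1$ must end with $x_j$. Deleting that bit gives a word of $\mathcal G_i$ whose hash is the register at $j$. So the block was readable at $j$, and its decoded word has grown by the true bit.

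The readable positions of a block therefore split into *runs*, on each of which the decoded word grows by the bits of $X$. Each run begins at the start of the block or just after one of its collisions.

Cut the frame at the midpoints of the blocks of $\mathcal T$ and at the endpoints of their runs. By (7) and the second condition on the seed, the number of pieces is at most

$$1+3|\mathcal T|+2\operatorname{col}(x)\le2+8Jc/B.$$

Each piece lies within a non-heavy block all of whose proper ancestors belong to $\mathcal T$. On the piece, each ancestor either stays within one run or is never readable. So the highest readable level is constant, and its decoded word grows by the bits of $X$.

Our bets on the piece thus telescope. By (6), their logarithmic loss exceeds the cost of the piece by at most $2m$. The loss on the frame is at most

$$c+2m\,(2+8Jc/B)\le(1+\beta)c+4m\le(1+\beta)c+\alpha k/4.$$

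Frames with bad seeds add at most $\alpha\ell/4$ in total. For large $n$, rounding the bets adds at most $\alpha\ell/4$. Lemma 1(a) now gives

$$H_U(X,\ell)\le(1+\beta)H_M(X,\ell)+\alpha.$$

Take lower or upper limits and minimize over $M$. ∎
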